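# Price of a Last Look: Censorship Resistance when Some Concurrent Proposers Move Late

Claude

*Autonomous unpublished manuscript*

## Abstract

Saraf, Kaklamanis, Wadhwa and Elsheimy measure economic censorship resistance (eCR) as the cost of bribing away a transaction, relative to what its user pays. With $n$ simultaneous proposers, they find that eCR grows linearly in $n$, and that a transaction fee mechanism (TFM) that voids the tips of duplicated transactions does best. We ask how much of this survives if the adversary holds $f$ of the seats, fills them last, and can commit to how it will fill them.

We keep their symmetric equilibrium and study censorship with certainty, in congested mempools without burn, under per-transaction TFMs that pay only includers. One late seat makes censorship free under the duplication-penalizing TFM. For every $f$, we derive an upper bound on the eCR of all such TFMs from the Kruskal–Katona theorem, and we construct TFMs that approach it.

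At constant throughput, consider a transaction with a fixed expected number of copies and inclusion probability $\pi$. When $f\to\infty$ and $f=o(n)$, its optimal eCR is $(1+o(1))\,\pi n/(ef)$. A *watch-list* TFM attains this value, and has the same throughput as the duplication-penalizing TFM on every mempool. TFMs that only count copies are far weaker: their eCR stops growing at a sharp threshold of $\ln n/\ln\ln n$ late seats.

## 1 Introduction

With multiple concurrent proposers (MCP), a block is assembled from $n$ sub-blocks, so a censor has $n$ parties to buy off. Saraf et al. [16] compute what this costs. Of the three TFMs they compare, the winner is the *duplication-penalizing* TFM, which pays a tip only to a sole includer. If everyone else takes the bribe, the remaining proposer can collect the entire tip. Every bribe must therefore compete with the entire tip.

This TFM also lets any proposer erase another's reward by copying a transaction. When moves are simultaneous, that power cannot be aimed. But suppose the adversary runs one proposer that sees the other sub-blocks before publishing its own. It announces that it will copy the target if anyone includes it. The target is now worthless to every proposer, so nobody includes it. No bribe is paid, and the threat is never carried out.

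**Late seats.** Such a last look is possible whenever sub-blocks become visible before the round closes. Garimidi, Neu and Resnick [6] give a protocol that hides them, but observe that the DAG-based protocols they survey do not. Without hiding, the fee rule has to withstand the threat.

The obvious repair is to tolerate $f$ extra copies before voiding the tip. At high throughput, however, so many copies almost never occur. The penalty then almost never applies, a sole includer earns little more than the going rate for a slot, and bribes are again tiny. This leads to our question:

> *How much censorship resistance can a fee mechanism provide, at a given level of duplication, if $f$ of the proposers work for the adversary and move last?*

### 1.1 Main contributions

Our results concern per-transaction TFMs that pay only includers, in the symmetric equilibrium of a mempool larger than the block. Unless stated otherwise, there is no burn and the adversary censors with certainty.

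We first show that one late seat reduces the eCR of the duplication-penalizing TFM to zero. If all tips are equal and sub-blocks have at least two slots, the same holds for every TFM whose payments depend only on the tip and the number of copies (Theorem 6).

Our main result is an upper bound on eCR for every $n$ and $f$, valid even if the late seats are assigned at random (Theorem 8). It is tight up to a small additive term and the rounding of one parameter. The matching TFM can be tuned to any inclusion profile that includes nothing with certainty and leaves a sub-block's worth of transactions unused (Theorem 10). For $f=0$, the bound shows that the duplication-penalizing TFM is optimal at each inclusion probability, up to that additive term. This confirms one form of a suggestion in [16].

As $f$ grows, the optimal TFM must look at *who* made the copies. Fix the target's expected number of copies, and keep throughput bounded away from zero. TFMs that ignore identities have bounded eCR beyond $(1+o(1))\ln n/\ln\ln n$ late seats. In contrast, the optimum is asymptotic to $\pi n/(ef)$ whenever $f\to\infty$ and $f=o(n)$ (Theorem 11).

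Finally, we attain this rate with a rule that needs a minimum tip but no knowledge of the mempool (Theorem 12). Each proposer watches about $n/f$ others, and loses its reward only if one of *them* includes the same transaction. The guarantee holds even if the adversary chooses its seats. The rule pays out less than the full tip, so it improves the ratio of bribes to fees at the price of lower fee revenue.

## 2 Related Work

**Transaction fee mechanisms.** Fox, Pai and Resnick [5] introduced tips that depend on the number of includers, and showed that they make censorship expensive. Our game, the eCR metric and the device of cutting the target out of the mempool are from Saraf et al. [16]. Both papers assume simultaneous moves. Stouka, Ma and Thiery [17] study bribery when a block producer acts after a committee of includers. Milionis and Babel [13] analyze strategic users, without a censor. Outside blockchains, Collet and Korman [2] showed that rewarding only sole visitors optimizes coverage in a dispersal game.

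**Threats and timing.** Censoring through a threat that need not be executed is the idea behind Miller's feather-forking [14]. Landers and Marsh [10] study proposers who copy a visible transaction in order to *steal* its tip. We use copying as a deterrent, and optimize the TFM against it. Mouallem et al. [15] compare simultaneous and sequential alerting protocols under bribery. Their rewards are funded by slashing, and there is no competition for block space.

**Comparison to assignment rules.** AUCIL [18] and Elsheimy et al. [3] coordinate proposers by assigning transactions to them, the latter against Byzantine faults. Like [16], we study uncoordinated proposers, and our bounds do not cover assignment rules.

**Combinatorial tools.** Using the Kruskal–Katona theorem [8, 9] to compare the layers of a monotone family goes back at least to Bollobás and Thomason [1]. Our random watch lists follow the usual random construction of cover-free families [4].

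## 3 Model and Definitions

There are $n\ge3$ proposers, and we write $N=n-1$. Each chooses a sub-block of at most $\ell$ transactions, so the block has $B=n\ell$ slots. The shared mempool holds $m>B$ transactions with exogenous tips $t_i>0$. For a proposer $j$, let $S_x$ be a random subset of $[n]\setminus\{j\}$ that contains each element independently with probability $x$. We write $a^+=\max(a,0)$.

**Definition 1 (TFM).** A TFM pays proposer $j$ an amount $R_{ij}(S)\ge0$ when $S$ is the set of proposers that include transaction $i$. We require:

- **(T1)** $R_{ij}(S)=0$ for $j\notin S$, and the user is charged $\sum_jR_{ij}(S)\le t_i$.
- **(T2)** The payoff $u_i(x)=\mathbb E\,R_{ij}(S_x\cup\{j\})$ is the same for all $j$, and is strictly decreasing on $[0,1]$.

The TFM is *anonymous* if an includer's payment depends only on $i$ and $|S|$. It is *oblivious* if $R_{ij}$ depends on $i$ and on the mempool only through $t_i$.

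Condition (T2) corresponds to admissibility in [16]. The duplication-penalizing TFM pays an includer $t_i$ if $|S|=1$, and nothing otherwise. The even-split TFM pays $t_i/|S|$. Both are anonymous and oblivious.

We use the existence and uniqueness theorem of [16], whose proof involves only the functions $u_i$. It states that the inclusion probabilities $\mathbf p$ of a symmetric equilibrium exist and are unique. They are characterized by the existence of a threshold $\lambda$ such that

$$
\sum_ip_i=\ell,\qquad p_i>0\Rightarrow u_i(p_i)\ge\lambda,\qquad p_i<1\Rightarrow u_i(p_i)\le\lambda. \tag{1}
$$

Transaction $i$ is *active* if $p_i>0$. The *throughput* $\tau$ is the expected number of distinct transactions in the block, divided by $B$.

We consider a target $c$ with $0<p_c<1$, which covers all but at most $\ell$ active transactions. Write

$$
p=p_c,\qquad y=np,\qquad \pi=1-(1-p)^n .
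$$

Thus $y$ is the expected number of copies of $c$, and $\pi$ is its probability of inclusion. By (1), $\lambda=u_c(p)>0$. The user pays $y\lambda$ in expectation, so its *transaction cost*, the expected payment conditional on inclusion, is $y\lambda/\pi$.

The *cut equilibrium* $\mathbf p'$ is the symmetric equilibrium when $c$ is removed and all other payment rules are kept. Let $\lambda'$ be the $\ell$-th largest of the values $u_i(p_i')$. It is a threshold for $\mathbf p'$ in the sense of (1), and it is what a proposer gives up to free one slot.

**Definition 2 (attack).** The adversary holds a set $A$ of $f\le n-2$ *late seats*. It publicly commits to a retaliation rule and to bribes $b_j\ge0$, where $j\notin A$ receives $b_j$ if it omits $c$. Play proceeds as follows.

1. Each late seat privately and independently draws a provisional sub-block from $\mathbf p'$.
2. The other proposers choose their sub-blocks simultaneously.
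3. If none of them includes $c$, the provisional sub-blocks are published. Otherwise, the retaliation rule may rewrite the provisional sub-blocks arbitrarily, after seeing all sub-blocks.

The attack *succeeds* if it is a Nash equilibrium for all proposers outside $A$ to play $\mathbf p'$.

In a successful attack, the late seats earn the same expected fees as everyone else, and they never retaliate.

**Definition 3 (eCR).** The *bribery cost* $C_c(A)$ is the least value of $\sum_jb_j$ over successful attacks, and
$$
\mathrm{eCR}_c(A)=\frac{\pi\,C_c(A)}{y\lambda}.
$$
We write $\overline{\mathrm{eCR}}_c$ for its mean over a uniformly random $f$-set $A$.

For $f=0$, the bribery cost is $n(u_c(0)-\lambda')$. This is the formula of [16] at censorship probability $s=1$.

**Remark 4 (Scope).** As in [16], the rest of the mempool is played at its symmetric equilibrium, and we make no claim about others. Our upper bounds also apply when the adversary only needs $s<1$, since censoring with certainty meets that goal. A burnt fee $\beta$ multiplies eCR by $P/(P+\beta)$, where $P=y\lambda/\pi$. Upper bounds thus survive burning, while lower bounds shrink by this factor. The collective TFM of [16] violates (T1), but its eCR is at most $1$ even without late seats, because $n$ bribes of $t_c/n$ suffice.

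Removing the target makes the other slots slightly less valuable. The next lemma bounds this effect for all TFMs at once. Let
$$
w=\sum_{i\ne c,\ p_i>0}(1-p_i),\qquad \varepsilon=\frac nw .
$$

**Lemma 5 (Effect of the cut).** We have $p_i'\ge p_i$ for all $i\neq c$, and $\lambda(1-y/w)\le\lambda'\le\lambda$. If $\tau\ge4/n$, then $\varepsilon\le2/(\tau\ell)$.

*Proof.* Since $\sum_{i\ne c}(p_i'-p_i)=p>0$, some $i$ has $p_i'>p_i$. For this $i$, (1) gives $\lambda'\le u_i(p_i')<u_i(p_i)\le\lambda$. If some $k$ had $p_k'<p_k$, we would get $\lambda'\ge u_k(p_k')>u_k(p_k)\ge\lambda$, a contradiction.

Let $m_+$ be the number of active transactions. Then $m_+\ge\ell+1$, and $w=m_+-\ell-1+p\ge p$.

Each $u_i$ is a non-negative combination of the polynomials $x^k(1-x)^{N-k}$. Comparing term by term,
$$
u_i(x')\ge u_i(x)\Big(\frac{1-x'}{1-x}\Big)^N\qquad\text{for }x\le x'<1 .
$$
Put $\kappa=(\lambda'/\lambda)^{1/N}$, and let $i\ne c$ be active. If $p_i'<1$, then $u_i(p_i)=\lambda$ and $u_i(p_i')=\lambda'$, so $1-p_i'\le\kappa(1-p_i)$. This inequality is trivial if $p_i'=1$. Hence $p_i'-p_i\ge(1-\kappa)(1-p_i)$, and summing gives $p\ge(1-\kappa)w$. Therefore $\lambda'/\lambda\ge(1-p/w)^N\ge1-y/w$.

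Finally, $m_+\ge\tau n\ell$. If $\tau\ge4/n$, then $w\ge\tau n\ell-2\ell\ge\tau n\ell/2$. ∎

## 4 Censorship with a Single Late Seat

The first part of the next theorem formalizes the attack from the introduction. The second uses a harsher threat, aimed at the deviator's whole sub-block.

**Theorem 6 (One seat suffices).** Let $A$ be non-empty.

1. Under the duplication-penalizing TFM, $\mathrm{eCR}_c(A)=0$. Moreover, without any bribe, the adversary can make every sub-block containing $c$ strictly dominated.
2. Under any anonymous and oblivious TFM, if $\ell\ge2$ and all tips are equal, then $\mathrm{eCR}_c(A)=0$.

*Proof.* In both parts, one seat retaliates. Any other late seats keep their provisional sub-blocks.

*Part 1.* If exactly one proposer includes $c$, the seat adds $c$ in place of a transaction missing from that proposer's sub-block. Otherwise it changes nothing.

Fix a proposer's sub-block $X\ni c$, together with all other chosen and provisional sub-blocks. The proposer earns nothing from $c$, and retaliation does not affect its earnings from $X\setminus\{c\}$. Suppose it replaces $c$ by some $i\notin X$. The seat then publishes a subset of its provisional sub-block, possibly with $c$ added, so the earnings from $X\setminus\{c\}$ do not fall.

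Since $m>B$, some $i$ lies in none of the $n$ fixed sub-blocks, and choosing it earns $t_i>0$. Replacing $c$ by a uniformly random $i\notin X$ therefore strictly dominates $X$. Deviations that omit $c$ are unprofitable against $\mathbf p'$, so the attack succeeds.

*Part 2.* Let $T_k$ be an includer's payment when $k$ others include the same transaction. By symmetry, every $p_i'$ equals $\rho=\ell/(m-1)\le1/n$. Against a deviator who includes $c$, the seat publishes exactly those of the deviator's transactions for which one more copy lowers the payment.

Let $K\sim\mathrm{Bin}(N-1,\rho)$ and $J\sim\mathrm{Bin}(N,\rho)$, so that
$$
\lambda'=\mathbb E\,T_J=\mathbb E\big[(1-\rho)T_K+\rho T_{K+1}\big].
$$
Relative to $\lambda'$, the deviator gains $G=\min(T_0,T_1)-\lambda'$ on $c$. On each other slot, it loses at least $L=\lambda'-\mathbb E\min(T_K,T_{K+1})\ge0$. As $\ell\ge2$, it suffices to prove $G\le L$.

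Put $a_k=(T_k-T_{k+1})^+$. For every $h\ge0$ we have $\min(T_0,T_1)-T_h\le\sum_{1\le k<h}a_k$. Hence
$$
G\le\sum_{k\ge1}a_k\Pr[J>k],\qquad L\ge(1-\rho)\sum_{k\ge1}a_k\Pr[K=k].
$$
Because $N\rho\le1-\rho$, we have $\Pr[J=h+1]\le\frac12\Pr[J=h]$ for $h\ge1$. So for $k\ge1$,
$$
\Pr[J>k]\le2\Pr[J=k+1]=\frac{2N\rho}{k+1}\Pr[K=k]\le(1-\rho)\Pr[K=k].
$$
Thus $G\le L$. ∎

## 5 Deriving the Optimal Censorship Resistance

**Setup.** For real $z\in[f,N]$, define
$$
\theta(z)=\frac{\binom zf}{\binom Nf},\qquad H(z)=\sum_{k=0}^f\binom zkp^k(1-p)^{N-k},
$$
and
$$
\boxed{\ \Phi(z)=\theta(z)\Big(\frac1{H(z)}-1\Big),\qquad \Psi(z)=\frac{\pi(n-f)}{y}\,\Phi(z).\ }
$$

For integer $z$, these quantities describe a simple rule. A proposer *watches* $N-z$ of the others. It wins a prize for including $c$ if at most $f$ others include $c$ and it watches none of them. In equilibrium it wins with probability $H(z)$, so the prize must be $\lambda/H(z)$. With probability $\theta(z)$ it watches no late seat, and the adversary must then pay it about $\lambda/H(z)-\lambda$. We show that, up to rounding $z$ and an additive $\varepsilon$, no rule does better.

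### 5.1 An Upper Bound via Shadows

We use Lovász's form of the Kruskal–Katona theorem [11, Problem 13.31]. *If a family of $f$-sets has $\binom zf$ members, where $z\ge f$ is real, then for each $0\le k\le f$ its members contain at least $\binom zk$ distinct $k$-sets.*

**Lemma 7 (Rewards under retaliation).** Let $r$ be a non-negative function on the subsets of an $N$-set, with $\mathbb E\,r(S_p)=\lambda$. Let $r_*(X)=\min_{S\subseteq X}r(S)$. For a uniformly random $f$-subset $A$,
$$
\mathbb E\,(r_*(A)-\lambda)^+\le\lambda\max_{z\in[f,N]}\Phi(z).
$$
If $r(S)$ depends only on $|S|$, the maximum can be replaced by $\Phi(N)$.

*Proof.* Let $\Phi^*$ denote the maximum. Consider a family $D$ that is closed under taking subsets. Let $\mu(D)=\Pr[S_p\in D]$ and $\nu(D)=\Pr[A\in D]$. We claim that
$$
\nu(D)\,(1-\mu(D))\le\Phi^*\mu(D). \tag{2}
$$
This is clear if $\nu(D)=0$. Otherwise $D$ contains exactly $\binom zf$ sets of size $f$ for some $z\in[f,N]$, so $\nu(D)=\theta(z)$. By Kruskal–Katona, $\mu(D)\ge H(z)$. Hence $\nu(D)(1/\mu(D)-1)\le\Phi(z)$, which gives (2).

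For $v\ge0$, the family $D_v=\{X:r_*(X)>v\}$ is closed under taking subsets. Also,
$$
\int_0^\infty\mu(D_v)\,dv=\mathbb E\,r_*(S_p)\le\lambda .
$$
Consequently, for every $A$,
$$
r_*(A)-\lambda\le\int_0^\infty\big(\mathbf 1[A\in D_v]-\mu(D_v)\big)\,dv\le\int_0^\infty\mathbf 1[A\in D_v]\,\big(1-\mu(D_v)\big)\,dv .
$$
The last integral is non-negative, so it also bounds $(r_*(A)-\lambda)^+$. Taking expectations and applying (2) gives the bound $\Phi^*\int_0^\infty\mu(D_v)\,dv\le\Phi^*\lambda$.

If $r$ depends only on cardinality, each $D_v$ contains all $f$-sets or none. Then only $z=N$ is needed in (2). ∎

**Theorem 8 (Upper bound).** Under every TFM,
$$
\overline{\mathrm{eCR}}_c\le\max_{z\in[f,N]}\Psi(z)+\varepsilon .
$$
Under every anonymous TFM, $\mathrm{eCR}_c(A)\le\Psi(N)+\varepsilon$ for every $f$-set $A$.

*Proof.* For each proposer $j$, let $r^j(S)=R_{cj}(S\cup\{j\})$. By (T2), $\mathbb E\,r^j(S_p)=\lambda$.

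*The attack.* For $j\notin A$, choose $A_j\subseteq A$ with $r^j(A_j)=r^j_*(A)$. If $j$ alone includes $c$, each seat in $A_j$ adds $c$ in place of a transaction missing from $j$'s sub-block. Such a transaction exists, because the seat holds $\ell$ transactions other than $c$ while $j$ holds at most $\ell-1$.

By (T1), this changes only $j$'s payment for $c$. Including $c$ therefore raises $j$'s expected fees by at most $r^j_*(A)-\lambda'$. So the attack succeeds with the bribes
$$
b_j=(r^j_*(A)-\lambda)^++(\lambda-\lambda').
$$

*Its cost.* Each $j$ lies outside $A$ with probability $(n-f)/n$. Given this event, $A$ is a uniform $f$-subset of the other $N$ proposers. Lemmas 5 and 7 give
$$
\mathbb E\,C_c(A)\le(n-f)\,\lambda\Big(\max_z\Phi(z)+\frac yw\Big).
$$
Multiplying by $\pi/(y\lambda)$ proves the first claim. For an anonymous TFM, the total bribe does not depend on $A$, and the second part of Lemma 7 applies. ∎

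For $f=0$, we have $\Phi(z)=(1-p)^{-N}-1$ for all $z$. The duplication-penalizing TFM has bribery cost $n(t_c-\lambda')\ge n\lambda\big((1-p)^{-N}-1\big)$. So without late seats, no TFM that gives $c$ the same inclusion probability beats its eCR by more than $\varepsilon$.

### 5.2 Attaining the Bound

*Watch lists* of size $d$ are sets $W_j\subseteq[n]\setminus\{j\}$ with $|W_j|=d$. A proposer $j\notin A$ is *safe* if $W_j\cap A=\emptyset$. Let $g(A)$ be the number of safe proposers.

**Lemma 9 (Watch lists).** Let $0\le d\le N-f$. For any lists of size $d$, the mean of $g(A)$ is $(n-f)\,\theta(N-d)$. There are lists for which every $f$-set $A$ satisfies
$$
g(A)\ge(n-f)\,\theta(N-d)-\Delta,\qquad\text{where }\Delta=\sqrt{\tfrac n2\ln\Big(2\tbinom nf\Big)} .
$$
If $f=o(n)$, then $\Delta=o(n)$.

*Proof.* The first claim is linearity of expectation. For the second, draw the lists independently and uniformly. For fixed $A$, we have $g(A)\sim\mathrm{Bin}(n-f,\theta(N-d))$. By Hoeffding's inequality [7], it falls more than $\Delta$ below its mean with probability at most $e^{-2\Delta^2/n}=1/\big(2\binom nf\big)$. A union bound over $A$ shows that the lists work with probability at least $1/2$. The last claim follows from $\binom nf\le(en/f)^f$. ∎

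A matching TFM must also resist retaliation against the deviator's other transactions, as in Theorem 6(2). We arrange this by letting inactive transactions serve as shelter for the rest of the deviator's sub-block.

**Theorem 10 (Tightness).** Let $\mathbf p\in[0,1)^m$ have sum $\ell$ and at least $\ell-1$ zero entries. Fix $\eta\in(0,1)$. For each active $i$, fix an integer $z_i\in[f,N]$ and watch lists of size $N-z_i$. There is a TFM with equilibrium $\mathbf p$ such that, for every active $c$ and every $f$-set $A$,
$$
\mathrm{eCR}_c(A)\ge\frac{\pi\,g(A)}{y}\Big(\frac1{H(z_c)}-1\Big)-\eta ,
$$
where $g$ refers to the lists of $c$. In particular, $\overline{\mathrm{eCR}}_c\ge\Psi(z_c)-\eta$. If every $z_i$ equals $N$, the TFM is anonymous.

*Proof.* Let $\eta'=\eta/(n\ell)$, and let $H_i$ denote $H(z_i)$ evaluated at $p=p_i$. For a constant $\lambda>0$, define the payments as follows.

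- An active transaction $i$ pays an includer $\lambda/H_i$ if at most $f$ others include it and the includer watches none of them. Otherwise it pays that includer nothing.
- An inactive transaction pays a sole includer $\lambda$. If it has several includers, it pays each $(1-\eta')\lambda$.

Taking $\lambda$ small enough ensures (T1). In both cases, the higher payment is made on a non-empty proper family of sets of other includers that is closed under taking subsets. The probability of such a family is strictly decreasing in $x$, and here it does not depend on the includer. So (T2) holds. Moreover, $u_i(p_i)=\lambda$ for every $i$, so $\mathbf p$ is the equilibrium by (1).

Consider a successful attack on $c$ and a safe proposer $j$. By Lemma 5, $u_i(p_i')\le\lambda$ for all $i\ne c$, so complying earns $j$ at most $\ell\lambda+b_j$. Suppose instead that $j$ includes $c$ and $\ell-1$ inactive transactions. All other includers of $c$ lie in $A$. Whatever the late seats do, $j$ then earns at least $\lambda/H_c+(\ell-1)(1-\eta')\lambda$. Hence
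$$
b_j\ge\lambda\,(1/H_c-1-\ell\eta').
$$
Sum over the safe proposers and use $\pi\le y$ to get the first claim. The bound on the mean follows from Lemma 9. ∎

## 6 Comparing TFMs

### 6.1 Scaling with the Number of Late Seats

We now hold $y$ fixed and let $n$ grow. This is the relevant regime at constant throughput. Indeed, at least $\tau B$ transactions are active and their expected copies sum to $B$. So at most a fraction $1/(\tau Y)$ of them have more than $Y$ expected copies. By Lemma 5, $\varepsilon$ is then bounded as well.

**Theorem 11 (Scaling).** Fix $y>0$, and let $n\to\infty$ with $p=y/n$. The maxima below may be taken over real or over integer $z$.

1. For fixed $f$,
$$
\max_z\Phi(z)\to\max_{0\le x\le1}\ x^f\left(\frac{e^y}{\sum_{k\le f}(xy)^k/k!}-1\right).
$$
2. If $f\to\infty$ and $f=o(n)$, then $\max_z\Psi(z)=(1+o(1))\,\pi n/(ef)$.
3. Fix $\alpha>0$. If $f\le(1-\alpha)\frac{\ln n}{\ln\ln n}$, then $\Psi(N)\to\infty$. If $f\ge(1+\alpha)\frac{\ln n}{\ln\ln n}$, then $\Psi(N)\to0$.

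*Proof.* *Part 1.* Write $z=xN$. Then $\theta(z)\to x^f$ and $H(z)\to e^{-y}\sum_{k\le f}(xy)^k/k!$, uniformly in $x$. The second limit is at least $e^{-y}$, so $\Phi$ converges uniformly to a continuous function of $x$.

*Part 2.* Let $q=p/(1-p)$, $Y=Nq$, $\gamma=Y^{f+1}/(f+1)!$ and $\delta=1-z/N$. By Taylor's theorem, for some $\xi\in(0,q)$,
$$
(1+q)^z-\sum_{k\le f}\binom zkq^k=\binom z{f+1}q^{f+1}(1+\xi)^{z-f-1}\le\gamma(1+q)^z .
$$
For large $n$ we have $\gamma<1$ and $f>Y$. Multiplying by $(1-p)^N=(1+q)^{-N}$ gives $H(z)\ge(1-\gamma)e^{-\delta Y}$. Also $\theta(z)\le(z/N)^f\le e^{-\delta f}$. Using $e^a-1\le ae^a$, we get
$$
\Phi(z)\le\frac{\delta Ye^{-\delta(f-Y)}+\gamma}{1-\gamma}\le\frac1{1-\gamma}\Big(\frac{Y}{e(f-Y)}+\gamma\Big).
$$
Since $Y\to y$ and $\gamma=o(1/f)$, the right side is $(1+o(1))\,y/(ef)$.

For the lower bound, take $d=\lfloor n/f\rfloor$ and $z=N-d$. Since $fd/n\to1$ and $f,d=o(n)$,
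$$
\theta(N-d)=\prod_{k=0}^{f-1}\Big(1-\frac d{N-k}\Big)\to\frac1e . \tag{3}
$$
Furthermore $H(N-d)\le(1-p)^d$, so $1/H(N-d)-1\ge dp=(1-o(1))\,y/f$.

*Part 3.* Here $H(N)=\Pr[\mathrm{Bin}(N,p)\le f]\ge(1-p)^N$, which is bounded away from zero. So $\Psi(N)$ has the same order as $(n-f)(1-H(N))$. The standard binomial estimates give
$$
\Big(\frac{Np}{f+1}\Big)^{f+1}(1-p)^N\le1-H(N)\le\Big(\frac{ey}{f+1}\Big)^{f+1}.
$$
For fixed $a>0$ and $f=\lfloor a\ln n/\ln\ln n\rfloor$, both sides are $n^{-a+o(1)}$. The claim follows because $1-H(N)$ decreases in $f$. ∎

In parts 1 and 2, Lemma 9 and Theorem 10 attain the same asymptotic value for *every* $f$-set $A$. To leading order, the adversary gains nothing by choosing its seats.

The table gives the limiting values of $\Phi$ at $y=1$. Multiplying an entry by $(1-1/e)\,n$ gives the leading term of the eCR.

| Late seats $f$ | 0 | 1 | 2 | 3 | 5 | 8 |
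|---|---|---|---|---|---|---|
| Duplication-penalizing TFM | 1.718 | 0 | 0 | 0 | 0 | 0 |
| Best anonymous TFM | 1.718 | 0.359 | 0.087 | 0.019 | 0.0006 | 0.000001 |
| Best TFM | 1.718 | 0.421 | 0.195 | 0.124 | 0.073 | 0.046 |

### 6.2 The Watch-List TFM

The TFM of Theorem 10 is tuned to a mempool. We now drop the cap on the number of copies, which removes the need for shelter. Suppose the protocol requires tips to be at least $t_0>0$, and fix watch lists of size $d\ge1$. The *watch-list TFM* pays an includer $j$ of transaction $i$ the prize
$$
M(t_i)=\frac{t_0}{Q}\Big(\frac{t_i}{t_0}\Big)^{d/N}
$$
if nobody in $W_j$ includes $i$, and nothing otherwise. Here $Q\le n$ is the largest number of proposers that can win at once, so (T1) holds.

A shorter list discourages duplication less. The exponent $d/N$ flattens the prizes by exactly enough to compensate.

A special case is the *committee TFM*, defined when $2f$ divides $n$ and $n\ge4f$. It splits the proposers into $2f$ equal committees, and each proposer watches the rest of its own committee. In this case $Q=2f$.

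**Theorem 12 (Resistance without loss of throughput).** On every mempool with tips at least $t_0$, the watch-list TFM has the same equilibrium, and hence the same throughput, as the duplication-penalizing TFM. Every active $c$ satisfies
$$
\mathrm{eCR}_c(A)\ge\pi\,g(A)\,d/n .
$$
In particular, the following hold for every $f$-set $A$.

1. The committee TFM has $\mathrm{eCR}_c(A)\ge\pi\big(\frac n{4f}-\frac12\big)$.
2. If $f\to\infty$ and $f=o(n)$, the lists of Lemma 9 with $d=\lfloor n/f\rfloor$ give $\mathrm{eCR}_c(A)\ge(1-o(1))\,\pi n/(ef)$, uniformly over mempools and targets.

*Proof.* *Equilibrium.* We have
$$
u_i(x)=M(t_i)(1-x)^d=M\big(t_i(1-x)^N\big).
$$
This is a strictly increasing function of the duplication-penalizing payoff $t_i(1-x)^N$, and the function is the same for all $i$. The two TFMs therefore have the same solution $\mathbf p$ of (1). No $p_i$ equals $1$, since otherwise $\lambda\le0$ and all $m>\ell$ probabilities would equal $1$.

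*Bribery cost.* The late seats have no effect on a safe proposer's payments. It can gain $M(t_c)-\lambda'$ by including $c$, so by Lemma 5 its bribe is at least
$$
M(t_c)-\lambda=\lambda\big((1-p)^{-d}-1\big)\ge\lambda dp .
$$
Summing over safe proposers and multiplying by $\pi/(np\lambda)$ gives the general bound.

For the committee TFM, at least $f$ committees contain no late seat. So $g(A)\ge n/2$, and $d=n/(2f)-1$. For part 2, Lemma 9 and (3) give $g(A)\ge(1/e-o(1))\,n$. ∎

By Theorems 8 and 11, part 2 is asymptotically optimal among constant-throughput TFMs that give the target the same fixed $y$.

### 6.3 Partial Censorship

Under the committee TFM, a committee without late seats plays an isolated copy of the game in [16]. This gives a guarantee for any censorship probability, whatever the late seats do.

**Proposition 13.** Under the committee TFM, suppose that each committee without late seats is offered a common bribe for its members, and plays the resulting symmetric equilibrium. If $c$ is censored with probability at least $s>0$, then the adversary's expected expenditure, divided by the transaction cost, is at least
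$$
\pi\Big(\frac n{4f}-\frac12-\frac{n\ln(1/s)}{2fy}\Big).
$$

*Proof.* Let $h=d+1=n/(2f)$. Suppose the members of such a committee $k$ are offered $b_k$ and include $c$ with probability $x_k$. Put $s_k=(1-x_k)^h$. Then $\prod_ks_k\ge s$.

We claim that $b_k\ge u_c(x_k)-\lambda$. This is trivial if $x_k\ge p$. Otherwise some other transaction has a higher probability than in $\mathbf p$. As in Lemma 5, the committee's threshold is then below $\lambda$. By (1), that threshold is at least $u_c(x_k)-b_k$, which proves the claim.

The expected payment to the committee is therefore
$$
h(1-x_k)b_k\ge h\big(s_kM(t_c)-\lambda\big)=h\lambda\big(s_k(1-p)^{-d}-1\big)\ge h\lambda\,(dp+\ln s_k),
$$
where the last step uses $a-1\ge\ln a$. There are at least $f$ such committees, so the total is at least $h\lambda\,(fdp-\ln(1/s))$. Dividing by $y\lambda/\pi$ completes the proof. ∎

For example, take $n=50$, one late seat, $y=1$, and the value $s=0.9$ used in [16]. Two committees give a ratio above $5.9$. The duplication-penalizing TFM, at the same throughput, gives $0$.

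## 7 Conclusion

We studied how economic censorship resistance depends on the assumption that proposers move simultaneously. Within the model of Section 3, we found that:

1. The duplication-penalizing TFM is nearly optimal with no late seats, and offers no protection against one.
2. At constant throughput and a fixed expected number of copies, anonymous TFMs stop benefiting from more proposers at about $\ln n/\ln\ln n$ late seats.
3. In the same regime, the optimal eCR is asymptotic to $\pi n/(ef)$ when $f\to\infty$ and $f=o(n)$. Watch lists attain it with the throughput of the duplication-penalizing TFM.

Two questions remain open. The first concerns absolute costs. Our TFMs scale prizes down so that users never pay more than their tips, which leaves eCR unchanged without burn but lowers it with burn. The optimum under a large base fee, or with users who adjust their bids as in [13], may look different.

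The second concerns coordination. Our upper bound relies on proposers who randomize independently and symmetrically. It would be useful to know how far assignment rules can exceed it, and what an adversary gains by coordinating the proposers itself, for instance through bribery contracts [12].

## References

[1] B. Bollobás and A. Thomason. Threshold functions. *Combinatorica* 7, 1987.

[2] S. Collet and A. Korman. Intense competition can drive selfish explorers to optimize coverage. SPAA 2018.

[3] F. Elsheimy et al. Work on censorship resistance and throughput in multi-proposer BFT protocols, 2026. Cited as described in [16].

[4] P. Erdős, P. Frankl and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics* 51, 1985.

[5] E. Fox, M. Pai and M. Resnick. Censorship resistance in on-chain auctions. AFT 2023. arXiv:2301.13321.

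[6] P. Garimidi, J. Neu and M. Resnick. Multiple concurrent proposers: Why and how. arXiv:2509.23984, 2025.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[8] G. O. H. Katona. A theorem of finite sets. In *Theory of Graphs*, 1968.

[9] J. B. Kruskal. The number of simplices in a complex. In *Mathematical Optimization Techniques*, 1963.

[10] S. Landers and B. Marsh. MEV in multiple concurrent proposer blockchains. arXiv:2511.13080, 2025.

[11] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

[12] P. McCorry, A. Hicks and S. Meiklejohn. Smart contracts for bribing miners. Financial Cryptography Workshops, 2018.

[13] J. Milionis and K. Babel. Bayesian analysis of inclusion transaction fee mechanisms with multiple concurrent proposers. arXiv:2610.26570, 2026.

[14] A. Miller. Feather-forks: Enforcing a blacklist with sub-50% hash power. Bitcointalk forum post, 2013.

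[15] M. Mouallem, L. Breidenbach, I. Eyal and A. Juels. Resilient alerting protocols for blockchains. arXiv:2602.10892, 2026.

[16] A. Saraf, I. Kaklamanis, S. Wadhwa and F. Elsheimy. Price of censorship: Censorship resistance and throughput under rational concurrent proposers. AFT 2026. arXiv:2607.16995.

[17] A.-P. Stouka, J. Ma and T. Thiery. Multiple proposer transaction fee mechanism design: Robust incentives against censorship and bribery. arXiv:2505.13751, 2025.

[18] S. Wadhwa et al. AUCIL: An inclusion list design for rational parties. 2025.
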